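# The Limits of Bounded Inductive Rationality on Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundedly rational inductive agents, introduced by Oesterheld, Demski and Conitzer, learn to obtain the value of a guaranteed payoff and the mean of a pseudorandom lottery. Both guarantees concern the average over all rounds. We ask how far they extend to subsequences. When pseudorandomness is defined by any countable family of selection rules, we show that no agent can obtain the mean of every pseudorandom lottery overall and also obtain a guaranteed payoff on every arithmetic progression. The obstruction has an exact threshold. If an average loss of $\varepsilon_q$ is tolerated on progressions of modulus $q$, the guarantees can be combined for all countable sets of hypotheses if and only if $\liminf_q\varepsilon_q>0$. For deterministic agents that satisfy the original criterion and fix their tests before seeing the reward, the failure is more severe: they can be made to forgo the entire guaranteed payoff on the even rounds. Finally, we replace test sets and selection rules by fractional weights. A deterministic agent then satisfies the resulting criterion, with no loss, on every member of any given countable family of subsequences.

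## 1 Introduction

Oesterheld, Demski and Conitzer [8] propose a standard of rationality for agents that cannot compute the consequences of their options. Hypotheses recommend options and promise rewards. A boundedly rational inductive agent (BRIA) may keep disregarding a promise only if its own tests speak against the hypothesis that makes it. Two theorems support this standard. If an efficiently identifiable option has a guaranteed payoff, a BRIA obtains at least that payoff on average. If the option has pseudorandom payoffs, a BRIA obtains at least their mean.

An average over all rounds can hide persistent mistakes. An agent that makes medical decisions on odd days and financial decisions on even days should make both well. It is therefore natural to ask for the same guarantees on every efficiently recognizable subsequence. For finitely many kinds of decision, one can run a separate agent on each kind. One might expect to handle countably many kinds by introducing them slowly, as one does with hypotheses.

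We show that this is impossible, even if the subsequences are just the arithmetic progressions. After giving the setting in Sect. 2, we show in Sect. 3 that the BRIA criterion can force a deterministic agent with announced tests to choose a worthless option on almost all even rounds.

Our main result, in Sect. 4, shows that no other criterion can deliver the desired guarantees. It uses one safe option and one lottery, and it allows any countable family of selection rules in the definition of pseudorandomness. We construct a process in which every sequence of choices fails in one of two ways. Either it falls short of the safe payoff on some progression, or the lottery is pseudorandom and is chosen with lower frequency zero. The safe payoff can be $0.01$ and the mean of the lottery $0.99$.

Sect. 5 shows that this lower bound is tight. Any constant loss on subsequences is attainable together with the exact overall guarantees, which yields the threshold stated in the abstract. Zero loss is attainable if lotteries must also pass tests with fractional weights. Sect. 6 discusses earlier work. The main text explains the ideas, and Appendix A contains complete proofs.

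## 2 Setting

In round $t=1,2,\dots$ an agent sees a finite nonempty set $\mathrm{DP}_t$ of options. It chooses $c_t\in\mathrm{DP}_t$, gives an estimate $\alpha^e_t\in[0,1]$, and receives a reward $r_t\in[0,1]$. The *history* consists of the earlier decision problems, choices and rewards. A *run* is an infinite sequence of rounds. We make no stochastic assumptions.

A *hypothesis* $h$ maps the history and $\mathrm{DP}_t$ to a recommendation $h^c_t\in\mathrm{DP}_t$ and a promise $h^e_t\in[0,1]$. A *subsequence* $S$ uses the same information to decide whether $t\in S$. We write $S_{\le T}=S\cap\{1,\dots,T\}$. A *progression of modulus $q$* is a set $\{t:t\equiv a \pmod q\}$.

We recall the criterion of [8]. The agent *does not overestimate* if
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}(\alpha^e_t-r_t)\le0 .$$
It *rejects* $h$ in round $t$ if $\alpha^e_t<h^e_t$. Some of the rounds with $c_t=h^c_t$ are designated as *tests* of $h$, and the *record* of $h$ is the sum of $r_t-h^e_t$ over its tests so far. The agent *covers* $h$ if it rejects $h$ only finitely often, or if the record tends to $-\infty$ along the rounds of rejection. A BRIA for a set $\mathbb H$ of hypotheses covers every member of $\mathbb H$ and does not overestimate.

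We call tests *announced* if they are designated before the reward is seen. The pseudorandomness guarantee in [8] also relies on this timing.

A *weight rule* $\sigma$ maps the history, $\mathrm{DP}_t$ and $c_t$ to a number $\sigma_t\in[0,1]$. A *selection rule* is a weight rule with values in $\{0,1\}$. Rules do not see any private coins of the agent.

**Definition 1.** In a given run, $h$ is *sound* if $r_t\ge h^e_t$ whenever $c_t=h^c_t$. For a family $\Sigma$ of rules, $h$ is *$\Sigma$-fair* if the following holds for every $\sigma\in\Sigma$. With $w_t=\sigma_t\mathbf 1[c_t=h^c_t]$, either $\sum_t w_t<\infty$ or
$$\frac{\sum_{t\le T}w_t(r_t-h^e_t)}{\sum_{t\le T}w_t}\longrightarrow0 .$$

For selection rules, fairness says that the payoffs from following $h$ are von Mises–Wald–Church (vMWC) random with the promised means.

**Definition 2.** The agent *earns $h$ within $\varepsilon$* on an infinite set $S$ of rounds if
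$$\liminf_{T\to\infty}\frac1{|S_{\le T}|}\sum_{t\in S_{\le T}}(r_t-h^e_t)\ge-\varepsilon .$$
For $\varepsilon=0$ we say that it *earns $h$ on $S$*.

In these terms, Theorems 3 and 4 of [8] say that a BRIA for the efficiently computable hypotheses earns on $\mathbb N$ each such hypothesis that is sound or fair. Fairness there refers to the selection rules computable within the agent's own time bound.

## 3 The BRIA criterion on the even rounds

We first show that the criterion itself can require bad choices on a subsequence.

**Theorem 1.** *Let $0<s<1$. There is a hypothesis $h$, depending only on the current decision problem, with the following property. Every deterministic agent with announced tests has a run such that:*

1. *an option that pays $s$ with certainty is available in every even round;*
2. *if the agent covers $h$ and does not overestimate, its average reward on the even rounds tends to $0$.*

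On odd rounds, $h$ makes a modest promise, and the agent is paid only if it tests $h$. These tests give $h$ a positive record. On even rounds, $h$ spends this record by promising more than $s$ for an option that pays nothing. The record is never negative, so the agent must eventually accept the promises. It can then avoid overestimation only by continuing to test.

Theorem 1 exploits the fact that each hypothesis has a single record. Keeping separate records for odd and even rounds would prevent this particular failure. The next section gives an obstruction that does not depend on how an agent keeps its records.

## 4 A lower bound for all agents

Fix $0<s<\mu<1$. In every round the options are *safe* and *lottery*. A process produces a bit $y_t$ in every round. The reward is $s$ for *safe* and $y_t$ for *lottery*.

In this section, selection rules may also see all earlier bits. We call $y$ *$\Sigma$-random with mean $\mu$* if the average of the selected bits tends to $\mu$ for every rule in $\Sigma$ that selects infinitely many rounds.

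**Theorem 2.** *Let $\Sigma$ be a countable family of selection rules, and let $\varepsilon_1,\varepsilon_2,\ldots\ge0$ satisfy $\liminf_q\varepsilon_q=0$. There is a deterministic process, which determines $y_t$ from $c_1,\dots,c_t$, such that every sequence of choices satisfies at least one of the following.*

*(a) For some $q$, the average reward on some progression of modulus $q$ has limit inferior less than $s-\varepsilon_q$.*

*(b) The sequence $y$ is $\Sigma$-random with mean $\mu$, and*
$$\liminf_{T\to\infty}\frac1T\,|\{t\le T:c_t=\textit{lottery}\}|=0 .$$

*The process is computable if $s$ and $\mu$ are rational, $(\varepsilon_q)$ is a computable rational sequence, and $\Sigma$ is uniformly computable.*

In case (b), the overall average reward has limit inferior at most $s$. Since the theorem concerns every sequence of choices, it applies to noncomputable agents and to every realization of a randomized agent.

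The idea is to make the agent give up the lottery one residue class at a time. Choose a large modulus $q$. Let the lottery pay zero on one class, and add another class whenever the elapsed time doubles. Before a class is added, the agent may have made a profit on it. By time $t$, these earlier profits total only $O(t/q)$, because they form a geometric series. An agent that avoids (a) can therefore afford very few zeros. After $q$ doublings it has nearly abandoned the lottery, although the zeros it saw make up a tiny fraction of all rounds.

A selection rule that has selected many rounds barely registers these zeros. A rule that has selected few rounds could detect them, so we give it a veto. To overcome the vetoes of $m$ rules, we run the procedure with $m+1$ widely separated moduli at once. A rule that vetoes at a large modulus has selected so few rounds that it cannot have obstructed the recent attempts at smaller moduli. Hence obstructing all $m+1$ attempts would require $m+1$ different rules.

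For deterministic agents, the result can be stated for a bit sequence fixed in advance.

**Corollary 3.** *Let $0<s<1/2$. A deterministic agent repeatedly chooses between the payoff $s$ and the next bit of a sequence $y$, having seen all earlier bits. Suppose that, for every $y$, its average reward on every progression has limit inferior at least $s$. Then there is a sequence $y$ that is vMWC random with mean $1/2$ for all partial computable selection rules, and on which the agent chooses the bit with lower frequency $0$.*

## 5 Constructing agents that do well on subsequences

**Constant tolerance.** Theorem 2 requires tolerances that become arbitrarily small. Any fixed positive tolerance can be met, even on subsequences that overlap or have density zero.

**Theorem 4.** *Let $\mathbb H$ and $\mathbb S$ be countable families of hypotheses and subsequences. Let $\varepsilon>0$ and $Q\in\mathbb N$. There are a deterministic agent and a countable family $\Sigma$ of selection rules with the following property. In every run, every sound or $\Sigma$-fair $h\in\mathbb H$ is earned within $\varepsilon$ on every infinite $S\in\mathbb S$. It is also earned on every progression of modulus $Q$, and hence on $\mathbb N$.*

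We sort the rounds into finite cells, so that deeper cells respect more of the subsequences. Each cell runs a version of the auction from [8], in which a hypothesis is suspended once it has overpromised by a fixed fraction of the cell's capacity. The main step is to show that selection rules detect a positive frequency of such suspensions.

Call a sequence $(\varepsilon_q)$ of nonnegative tolerances *attainable* if, for every countable $\mathbb H$, there are a deterministic agent and a countable family $\Sigma$ of selection rules such that the following holds in every run. Each sound or $\Sigma$-fair $h\in\mathbb H$ is earned on $\mathbb N$, and is earned within $\varepsilon_q$ on every progression of modulus $q$, for all $q$.

**Corollary 5.** *The sequence $(\varepsilon_q)$ is attainable if and only if $\liminf_q\varepsilon_q>0$.*

Thus a loss of $10^{-100}$ on every progression is attainable, while a loss of $1/\log\log(q+100)$ is not.

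**Weighted tests.** Now let the agent announce a weight $\lambda_{h,t}\in[0,1]$ for each hypothesis before seeing $r_t$. The weight may be positive only if $c_t=h^c_t$. Ordinary tests are the case of weights in $\{0,1\}$. With this change, the whole criterion can hold on every subsequence in the family.

**Theorem 6.** *Let $\mathbb H$ and $\mathbb S$ be countable families of hypotheses and subsequences. There is a deterministic agent with announced weights such that, in every run and for every infinite $S\in\mathbb S$:*

1. *$\limsup_T |S_{\le T}|^{-1}\sum_{t\in S_{\le T}}(\alpha^e_t-r_t)\le0$;*
2. *each $h\in\mathbb H$ is rejected in only finitely many rounds of $S$, or satisfies $\sum_{t\in S_{\le T}}\lambda_{h,t}(r_t-h^e_t)\to-\infty$.*

*Moreover, there is a countable family $\Lambda$ of weight rules such that every sound or $\Lambda$-fair $h\in\mathbb H$ is earned on every infinite $S\in\mathbb S$.*

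Tests in each cell begin with a very small weight, which grows as the hypothesis overpromises. The starting weights are summable, so no hypothesis can accumulate a large positive record.

The premise of $\Lambda$-fairness includes truly random lotteries. If the reward from following $h$ has conditional mean $h^e_t$, then $h$ is almost surely $\Lambda$-fair, by the strong law for martingales.

The agents and rules in Theorems 4 and 6 are computable whenever $\mathbb H$ and $\mathbb S$ are uniformly computable and all numerical data are rational.

## 6 Related work

**Bounded inductive rationality.** The closest work is [8], whose reward guarantees are averages over all rounds. We take from it the auction among hypotheses and the device of lowering a fair promise by a small margin. Garrabrant et al. [6] define pseudorandomness through fractional weightings in their theory of logical induction, and our weight rules follow that idea. Theorems 2 and 6 show that the choice between weights and selection rules changes which average rewards can be guaranteed.

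**Regret on subsequences.** Lehrer [7] and Blum and Mansour [4] obtain vanishing regret on many subsequences at once. Blum and Lykouris [3] treat overlapping groups with one-sided feedback. These results use randomization and compare rewards with those of options not taken. They do not address what an agent must earn when the payoffs it observes are vMWC random.

Daniely, Gonen and Shalev-Shwartz [5] rule out strongly adaptive regret bounds under bandit feedback. Their obstruction concerns rates on time intervals. Ours concerns limiting averages on fixed progressions, and Corollary 3 holds with full feedback.

Our cells combine two known ideas: running a learner on each intersection of groups [3], and refining a region once it has received enough rounds [10].

**Selection rules and betting.** Ville [11] showed that a sequence can pass countably many selection rules while a betting strategy makes unbounded gains on it. Ambos-Spies et al. [1] relate selection rules to restricted martingales. Bienvenu, Stephan and Teutsch [2] and Peretz [9] study restrictions on the size of wagers.

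Those separations concern a gambler's capital, and they do not by themselves produce a loss in average reward. Indeed, always choosing the lottery earns $\mu$ on every progression of a vMWC random sequence. Theorem 2 shows that the precautions needed on other sequences force a linear loss on a random one. Its proof uses the standard diagonalization against a sum of martingales. The new ingredients are the sweep through residue classes and the argument across moduli.

## 7 Conclusion

Under pseudorandomness defined by selection rules, the reward guarantees of bounded inductive rationality extend to all arithmetic progressions exactly when the tolerated loss is eventually bounded away from zero. With weighted tests and weighted pseudorandomness, they extend without loss to every countable family of subsequences.

Two questions remain. Which other infinite families of subsequences allow zero loss under selection rules? And can the tower growth of the moduli in the proof of Theorem 2 be reduced substantially?

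## References

[1] K. Ambos-Spies, E. Mayordomo, Y. Wang & X. Zheng (1996): *Resource-bounded balanced genericity, stochasticity and weak randomness.* STACS.

[2] L. Bienvenu, F. Stephan & J. Teutsch (2012): *How powerful are integer-valued martingales?* Theory of Computing Systems 51.

[3] A. Blum & T. Lykouris (2020): *Advancing subgroup fairness via sleeping experts.* ITCS. arXiv:1909.08375.

[4] A. Blum & Y. Mansour (2007): *From external to internal regret.* Journal of Machine Learning Research 8.

[5] A. Daniely, A. Gonen & S. Shalev-Shwartz (2015): *Strongly adaptive online learning.* ICML.

[6] S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares & J. Taylor (2016): *Logical induction.* arXiv:1609.03543.

[7] E. Lehrer (2003): *A wide range no-regret theorem.* Games and Economic Behavior 42.

[8] C. Oesterheld, A. Demski & V. Conitzer (2023): *A theory of bounded inductive rationality.* TARK, EPTCS 379. arXiv:2307.05068.

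[9] R. Peretz (2013): *Effective martingales with restricted wagers.* arXiv:1301.7465.

[10] A. Slivkins (2014): *Contextual bandits with similarity information.* Journal of Machine Learning Research 15.

[11] J. Ville (1939): *Étude critique de la notion de collectif.* Gauthier-Villars.

## A Proofs

We use twice that $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

### A.1 Proof of Theorem 1

Fix $p\in(s,1)$. We use three decision problems.

- On $\{\textit{work}\}$, the hypothesis $h$ promises $1-p$.
- On $\{\textit{safe}\}$, it promises $s$.
- On $\{\textit{safe},\textit{dud}\}$, it recommends *dud* and promises $p$.

The option *safe* pays $s$, and *dud* pays $0$. Let $R$ be the current record of $h$. We keep $R\in\{0,p\}$.

In odd rounds, offer $\{\textit{work}\}$. If $h$ is not tested, pay $0$. If it is tested, pay $1-R$, so that the new record is $p$. In even rounds, offer $\{\textit{safe},\textit{dud}\}$ if $R=p$ and $\{\textit{safe}\}$ otherwise. A test in an even round leaves the record at $0$. This defines a run, because the agent's announcements are determined before the reward.

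The record is never negative. If the agent covers $h$, it follows that $\alpha^e_t\ge h^e_t$ for all but finitely many $t$. If it also does not overestimate, then
$$\sum_{t\le T}(h^e_t-r_t)\le o(T).$$
The tests contribute $-R\ge-p$ to this sum. An untested odd round contributes $1-p$. An untested even round contributes at least $p-s$ if *dud* is offered, and $0$ otherwise.

So only $o(T)$ odd rounds are untested. Every tested odd round is followed by an offer of *dud*, and only $o(T)$ of these offers are untested. The agent therefore chooses *dud* in all but $o(T)$ even rounds. ∎

### A.2 Proof of Theorem 2 and Corollary 3

Enumerate $\Sigma$ as $\sigma_1,\sigma_2,\dots$, padding with the rule that selects nothing if necessary. Let $N_i(t)$ be the number of rounds up to and including $t$ that $\sigma_i$ selects. This number is determined before $y_t$ is set.

**1. The construction.** Put $C=12/s$. For moduli $1=q_0<q_1<q_2<\cdots$ and $k\ge1$, define
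$$\theta_k=\varepsilon_{q_k}+\frac1{q_k},\qquad \eta_k=2^{k+1}C\theta_k .$$
Since $\liminf_q(\varepsilon_q+1/q)=0$, we can choose the moduli successively so that
$$\eta_k\le\frac{4^{-(q_1+\dots+q_{k-1})}}{k\,q_{k-1}} . \tag{1}$$

*Epoch* $n\ge0$ consists of the rounds $2^n\le t<2^{n+1}$. A *$k$-sweep* is the union of the epochs $zq_k,\dots,zq_k+q_k-1$ for some integer $z\ge0$.

The process runs in *stages* $m=1,2,\dots$. Stage $m$ ends with the first of its rounds $t$ such that the lottery has been chosen at most $t/m$ times in rounds $1,\dots,t$.

Let $t$ be a round of stage $m$ and epoch $n$. For each $k\in\{m,\dots,2m\}$ we use the following terms.

- Round $t$ is a *$k$-candidate* if $c_t=\textit{lottery}$ and $(t\bmod q_k)\le(n\bmod q_k)$.
- A rule $\sigma_i$ with $i\le m$ *$k$-vetoes* a $k$-candidate $t$ if it selects $t$ and $N_i(t)<\eta_kt$.
- A $k$-candidate is *$k$-blocked* if one plus the number of earlier $k$-spoiled rounds in its epoch exceeds $C\theta_k2^n$.
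- A $k$-candidate is *$k$-spoiled* if it is neither $k$-vetoed nor $k$-blocked.

A round is *spoiled* if it is $k$-spoiled for some $k$. In a spoiled round we set $y_t=0$.

For the other rounds, we keep positive numbers $M_{i,j}^+$ and $M_{i,j}^-$ for $i,j\ge1$, all initially $1$. In an unspoiled round of a stage $m\ge\max(i,j)$ that is selected by $\sigma_i$, we multiply $M^\pm_{i,j}$ by $1\pm2^{-j}(y_t-\mu)$. The resulting change in
$$\sum_{i,j}2^{-i-j}(M^+_{i,j}+M^-_{i,j})$$
has the form $A\cdot(y_t-\mu)$, where $A$ is a finite sum that does not depend on $y_t$. We set $y_t=0$ if $A\ge0$ and $y_t=1$ otherwise. The displayed sum never increases, so each $M^\pm_{i,j}$ stays bounded.

Every step is computable under the assumptions in the theorem's last sentence.

**2. If every stage ends, then (b) holds.** The stopping rule gives the claim about the frequency of the lottery. To prove randomness, fix $i$ with $N_i(T)\to\infty$.

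By the definition of blocking, the number of $k$-spoiled rounds up to a time $t$ in epoch $n$ is at most
$$C\theta_k(1+2+\dots+2^n)\le2C\theta_kt=2^{-k}\eta_kt .$$
Let $k\ge2i$. Then $k$ is used only in stages $m\ge i$. Suppose $t\le T$ is the last $k$-spoiled round up to $T$ that $\sigma_i$ selects. Since $\sigma_i$ did not $k$-veto it, we have $\eta_kt\le N_i(t)\le N_i(T)$. So $\sigma_i$ selects at most $2^{-k}N_i(T)$ rounds up to $T$ that are $k$-spoiled.

For any $K\ge2i$, the indices $k\le K$ are used in only finitely many rounds. Hence $\sigma_i$ selects at most $O(1)+2^{-K}N_i(T)$ spoiled rounds up to $T$. As $K$ is arbitrary, this number is $o(N_i(T))$.

Now let $B(T)$ be the sum of $y_t-\mu$ over the unspoiled rounds up to $T$ that $\sigma_i$ selects. Fix $j$. Only finitely many rounds precede stage $\max(i,j)$, so at time $T$,
$$\ln M^\pm_{i,j}\ge\pm2^{-j}B(T)-4^{-j}N_i(T)-O(1).$$
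The left side is bounded above. Thus $|B(T)|\le2^{-j}N_i(T)+O(1)$ for every $j$, and $B(T)=o(N_i(T))$. The average of all bits selected by $\sigma_i$ therefore tends to $\mu$.

**3. Every late sweep needs a veto.** It remains to rule out that (a) fails and some stage $m$ never ends. Assume both.

Because (a) fails, the average of $s-r_\tau$ on each progression of modulus $q_k$ is eventually at most $\varepsilon_{q_k}+1/q_k$. We can therefore choose $t_0\ge q_{2m}^2$ such that all rounds from $t_0$ on are in stage $m$, and
$$\sum_{\tau\in U_{\le t}}(s-r_\tau)\le\theta_kt \tag{2}$$
for all $t\ge t_0$, all $k\in\{m,\dots,2m\}$, and all unions $U$ of progressions of modulus $q_k$.

**Lemma 7.** *Under these assumptions, let $m\le k\le2m$, and let $I$ be a $k$-sweep with $\min I\ge t_0$. Let $E\subseteq\{1,\dots,m\}$ satisfy $N_i(t)\le\theta_kt/m$ for all $i\in E$ and $t\in I$. Then some $\sigma_i$ with $i\in\{1,\dots,m\}\setminus E$ $k$-vetoes a round of $I$.*

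*Proof.* Suppose not. Write $q=q_k$ and $\theta=\theta_k$, and let $I$ begin with epoch $zq$. We show by induction that no round of $I$ is $k$-blocked.

Let $t\in I$ lie in epoch $n=zq+p$, and assume that no earlier round of $I$ is $k$-blocked. Let $U$ be the union of the residue classes $0,\dots,p$ modulo $q$. Let $X$ be the number of lottery choices in $U_{\le t}$, and let $G$ be the number of these that are unspoiled.

Consider a round $\tau$ counted by $G$, with residue $a\le p$. If $\tau\ge2^{zq+a}$, then $\tau$ is a $k$-candidate in $I$. So $\tau$ falls into one of three groups.

- It satisfies $\tau<2^{zq+a}$. Since $t\ge q^2$, the number of such rounds is at most
$$\sum_{a=0}^p\Big(\frac{2^{zq+a}}q+1\Big)\le\frac{2t}q+q\le3\theta t .$$
- It is $k$-vetoed by a rule with index in $E$. There are at most $\sum_{i\in E}N_i(t)\le\theta t$ such rounds.
- It equals $t$. This contributes at most $1\le\theta t$.

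Hence $G\le5\theta t$. Safe choices contribute nothing to (2), and spoiled rounds pay zero. So (2) gives $sX-G\le\theta t$, and
$$X\le\frac{6\theta t}s<C\theta2^n . \tag{3}$$
If $t$ is a $k$-candidate, then $X$ counts $t$ and all earlier $k$-spoiled rounds of epoch $n$. By (3), $t$ is not $k$-blocked. This completes the induction.

In particular, (3) holds in the last round $t$ of $I$, where $U=\mathbb N$. By (1), the total number of lottery choices up to $t$ is then at most
$$6\theta t/s\le\eta_kt\le t/k\le t/m .$$
So stage $m$ ends, a contradiction. ∎

**4. There are too few rules.** Choose a $2m$-sweep $I_{2m}$ with
$$\min I_{2m}\ge4^{q_1+\dots+q_{2m}}\,t_0 .$$
For $k=2m,2m-1,\dots,m$, we will find a round $t_k\in I_k$ and an index $i_k\le m$ such that $\sigma_{i_k}$ $k$-vetoes $t_k$, with all $i_k$ distinct.

Given $t_k$ with $k>m$, let $I_{k-1}$ be the $(k-1)$-sweep immediately before the one that contains $t_k$. Every $\tau\in I_{k-1}$ satisfies
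$$4^{-q_{k-1}}t_k<\tau<t_k .$$
By the choice of $I_{2m}$, all these sweeps exist and begin after $t_0$.

Suppose that we have found $t_k$ and $i_k$ for all $k$ with $l<k\le2m$. For each such $k$ and each $\tau\in I_l$, iterating the last inequality gives
$$\tau<t_k<4^{q_l+\dots+q_{k-1}}\tau .$$
The veto at $t_k$ and (1) now imply
$$N_{i_k}(\tau)\le N_{i_k}(t_k)<\eta_kt_k\le\frac{\tau}{k\,q_{k-1}}\le\frac{\theta_l\,\tau}m .$$
So Lemma 7 applies to $I_l$ with $E=\{i_{l+1},\dots,i_{2m}\}$, which is empty when $l=2m$. It supplies $t_l$ and a new index $i_l$.

We obtain $m+1$ distinct indices in $\{1,\dots,m\}$. This contradiction proves Theorem 2. ∎

*Proof of Corollary 3.* Take $\mu=1/2$ and $\varepsilon_q=0$. Let $\Sigma$ contain all partial computable selection rules, extended by $0$ where they are undefined. Run the agent against the process of Theorem 2, and let $y$ be the resulting sequence. The agent is deterministic, so it makes the same choices when $y$ is fixed in advance. The assumption excludes (a), so (b) holds. ∎

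### A.3 Cells and local auctions

Both positive results use the following construction. For a hypothesis $h$ and a rational $\gamma>0$, let $h^{-\gamma}$ make the same recommendations as $h$ and promise $\max(h^e_t-\gamma,0)$. Enumerate the members of $\mathbb H$ and all their lowered versions as $h_1,h_2,\dots$. Enumerate $\mathbb S$ as $S_1,S_2,\dots$, allowing repetitions.

Every nonempty binary string $v$ names a *cell* of depth $|v|$ and capacity $4^{|v|}$. Round $t$ is assigned to the shortest nonempty prefix of
$$\mathbf 1[t\in S_1],\ \mathbf 1[t\in S_2],\ \dots$$
whose cell is not yet full.

Fix a run and an infinite $S=S_j$. Call a cell $v$ an *$S$-cell* if $|v|>j$ and $v_j=1$. All rounds in $S$-cells belong to $S$, and all but finitely many rounds of $S$ lie in $S$-cells. Let $V_T$ be the set of $S$-cells that are nonempty at time $T$, and write $N=|S_{\le T}|$.

**Lemma 8.** *We have $\sum_{v\in V_T}4^{|v|}\le8N$. If $0\le f(d)=o(4^d)$, then $\sum_{v\in V_T}f(|v|)=o(N)$.*

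*Proof.* The parent of each $v\in V_T$ is full and contains only rounds of $S_{\le T}$. Each parent has two children, each with four times its capacity. This gives the first claim. The second follows because only finitely many cells have depth below any given bound. ∎

Put $x_{i,t}=h^e_{i,t}-r_t\in[-1,1]$. The auction is specified by positive *credits* $b(i,d)$. The *deficit* of $h_i$ in a cell is the sum of $x_{i,t}$ over the rounds it has won in that cell so far. It is *suspended* in a cell of depth $d$ once this deficit reaches $b(i,d)$.

In a round whose cell has depth $d$, the *bidders* are the $h_i$ with $i\le d$ that have a positive promise and are not suspended in that cell. The highest promise wins, with ties broken by index. The agent adopts the winner's recommendation and uses its promise as the estimate. If there is no bidder, it chooses a default option and estimates $0$.

No deficit exceeds $b(i,d)+1$. Therefore
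$$\sum_{t\in S_{\le T}}(\alpha^e_t-r_t)\le O(1)+\sum_{v\in V_T}\sum_{i\le|v|}\big(b(i,|v|)+1\big). \tag{4}$$

### A.4 Proof of Theorem 4 and Corollary 5

**1. The construction.** Add the progressions of modulus $Q$ to $\mathbb S$. Use the credits
$$b(i,d)=\beta_i4^d,\qquad\beta_i=\varepsilon2^{-i}/8 .$$
We impose one further condition on bidding, which does not affect (4). To bid in round $t$, the hypothesis $h_i$ must satisfy $\sum_\tau x_{i,\tau}<2^{-i}\sqrt t$, where $\tau$ ranges over its earlier wins with $\tau\equiv t\pmod Q$.

The family $\Sigma$ contains two kinds of rule.

- For each $i$ and $a$: select $t$ if $h_i$ wins and $t\equiv a\pmod Q$.
- For each $i,j,\ell\ge1$: select $t$ if it lies in an $S_j$-cell, $h_i$ wins, and the deficit of $h_i$ in that cell before round $t$ exceeds $\ell$.

These are selection rules, since the agent is deterministic and the winner is known before the reward.

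**2. Overestimation.** By (4) and Lemma 8, the cumulative overestimation on $S$ is at most $\varepsilon N+o(N)$.

Only hypotheses with $i\le1+\log_4T$ can have won by time $T$. By the further condition, the cumulative overestimation on a progression of modulus $Q$ is at most
$$\sum_{i\le1+\log_4T}\big(2^{-i}\sqrt T+1\big)=o(T).$$

**3. Sound hypotheses.** If $h_i$ is sound, then $x_{i,t}\le0$ whenever it wins. So it is never suspended and always meets the further condition. It can be rejected only in the finitely many rounds of depth less than $i$. Step 2 now gives the claim.

**4. Fair hypotheses.** Let $h$ be $\Sigma$-fair and let $h_i=h^{-\gamma}$. We show that $h_i$ is rejected in only $o(N)$ rounds of $S_{\le T}$.

Whenever $h_i$ wins, the agent follows $h$, and $h^e_{i,t}=h^e_t-\gamma$ because winning promises are positive. Consider a rule in $\Sigma$ with index $i$, and suppose it selects $K(T)$ rounds up to $T$. Fairness gives
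$$\sum_{t\le T\text{ selected}}x_{i,t}=-\gamma K(T)+o(K(T))+O(1). \tag{5}$$
Applied to rules of the first kind, (5) shows that the further condition fails for $h_i$ only finitely often. It remains to count the rounds in which $h_i$ is suspended.

Fix $L\ge1$ and put $\varphi(D)=\sum_{\ell=1}^L\max(D-\ell,0)$. For $|x|\le1$ we have
$$\varphi(D+x)-\varphi(D)\le x\sum_{\ell=1}^L\mathbf 1[D>\ell]+1 . \tag{6}$$
Indeed, the $\ell$th summand changes by exactly $x\mathbf 1[D>\ell]$ unless exactly one of $D$ and $D+x$ exceeds $\ell$. That happens for at most one integer $\ell$, and the error is then at most $1$.

Let $K_\ell$ be the number of rounds up to $T$ selected by the rule with indices $i,j,\ell$. Thus $N\ge K_1\ge\dots\ge K_L$. Sum (6) over the wins of $h_i$ up to $T$ in the cells of $V_T$, with $D$ the deficit before the win and $x=x_{i,t}$. In each cell the left side telescopes to a nonnegative number. By (5),
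$$0\le-\gamma\sum_{\ell=1}^LK_\ell+N+o(N),\qquad\text{so}\qquad K_L\le\frac N{\gamma L}+o(N).$$

Suppose $h_i$ is suspended in an $S$-cell $v$. Its deficit rose from $0$ to at least $\beta_i4^{|v|}$ in steps of size at most $1$. So $v$ contributes at least $\beta_i4^{|v|}-L-1$ rounds to $K_L$. By Lemma 8, the cells of $V_T$ in which $h_i$ is suspended have total capacity at most
$$\frac{K_L+(L+1)|V_T|}{\beta_i}\le\frac N{\beta_i\gamma L}+o(N).$$
Since $L$ is arbitrary, this capacity is $o(N)$.

Hence $\alpha^e_t\ge h^e_t-\gamma$ in all but $o(N)$ rounds of $S_{\le T}$. Combining this with step 2 and letting $\gamma\to0$ proves the theorem. ∎

*Proof of Corollary 5.* Suppose $\liminf_q\varepsilon_q>0$. Choose $\varepsilon>0$ and $q^*$ with $\varepsilon_q\ge\varepsilon$ for all $q>q^*$. Apply Theorem 4 to the family of all progressions, with $Q=(q^*)!$. Every progression of modulus at most $q^*$ is a finite union of progressions of modulus $Q$, so all the tolerances are met.

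Suppose instead that $\liminf_q\varepsilon_q=0$. Let $\mathbb H$ contain the hypotheses $(\textit{safe},s)$ and $(\textit{lottery},\mu)$. Given any agent and any countable family $\Sigma$ of selection rules, apply Theorem 2 to the rules $\sigma_t\mathbf 1[c_t=\textit{lottery}]$ for $\sigma\in\Sigma$. In case (a), the first hypothesis is sound but is not earned within the required tolerance. In case (b), the second is $\Sigma$-fair but is not earned on $\mathbb N$. ∎

### A.5 Proof of Theorem 6

**1. The construction.** Use the auction of A.3 with $b(i,d)=4d\,2^d$. In each cell of depth $d$, give each hypothesis a *stake* $W$, initially $4^{-d}$. If $h_i$ wins round $t$ of that cell and its stake satisfies $W<2$, announce
$$\lambda_{h_i,t}=2^{-d}W\le1 .$$
After the reward, replace $W$ by $W+\lambda_{h_i,t}\,x_{i,t}=W(1+2^{-d}x_{i,t})$. In all other cases the weight is $0$ and the stake is unchanged.

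Stakes stay positive. At every time, the weighted record of $h_i$ within the cell equals $4^{-d}-W$.

**2. No overestimation.** We have $\sum_{i\le d}(b(i,d)+1)=o(4^d)$. So claim 1 follows from (4) and Lemma 8.

**3. Coverage.** Suppose $h_i$ has deficit $D$ and stake $W<2$ in a cell of depth $d$. A stake that reaches $2$ never changes again, so every win so far has updated this stake. There have been at most $4^d$ wins. Hence
$$\ln W\ge-d\ln4+2^{-d}D-1 .$$
If $D\ge4d\,2^d$, the right side exceeds $\ln2$, a contradiction. A suspended hypothesis therefore has stake at least $2$.

Let $u(T)$ be the number of cells in $V_T$ in which $h_i$ is suspended by time $T$. Since $\sum_v4^{-|v|}=1$, we get
$$\sum_{t\in S_{\le T}}\lambda_{h_i,t}(r_t-h^e_{i,t})\le O(1)+1-2u(T).$$
Every cell is finite, and at depth at least $i$ the hypothesis $h_i$ is rejected only when it is suspended. So infinitely many rejections in $S$ imply $u(T)\to\infty$. This proves claim 2 for every $h_i$, including the lowered hypotheses.

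**4. Rewards.** Let $\Lambda$ consist of the weight rules $\mathbf 1[t\in S_j]\,\lambda_{h_i,t}$ for all $i$ and $j$.

A sound hypothesis has a nonnegative weighted record. By claim 2 it is rejected only finitely often in $S$, so by claim 1 it is earned on $S$.

Now let $h$ be $\Lambda$-fair and let $h_i=h^{-\gamma}$. The weighted record of $h_i$ on $S$ is
$$\sum_{t\in S_{\le T}}\lambda_{h_i,t}\,(r_t-h^e_t+\gamma).$$
If the total weight is finite, this sum converges. Otherwise it tends to $+\infty$ by fairness. In both cases, claim 2 gives $\alpha^e_t\ge h^e_t-\gamma$ for all but finitely many $t\in S$. Applying claim 1 and letting $\gamma\to0$ shows that $h$ is earned on $S$. ∎
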